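# Approximability of Deep Linear Networks with Weight Decay: From Whitened to Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks are a standard model of non-convex training. With weight decay and the square loss, their global minimizers are known when the inputs are whitened or the output is a scalar. We study vector outputs with general inputs and determine how well the training problem can be solved in polynomial time. For depth $L$ and an input covariance with condition number $\kappa$, the best approximation ratio is

$$1+\Theta\Big(\min\Big\{\frac{\log^2\kappa}{L},\ \frac{\log\kappa}{L},\ 1\Big\}\Big)$$

unless $\mathsf{P}=\mathsf{NP}$, where the hidden constants are absolute. The upper bound is attained by spectral algorithms and holds for all widths. The lower bound holds for a diagonal input matrix with two distinct diagonal entries and, from three layers on, without a bottleneck. Thus the tractability of whitened data extends to no condition number above one, while depth reduces the worst-case loss that efficient algorithms must accept.

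## 1. Introduction

Linear networks keep the non-convexity of deep learning while remaining open to exact analysis. Without regularization, training them with the square loss amounts to reduced-rank regression, and their local minima are global under mild conditions (Baldi & Hornik, 1989; Kawaguchi, 2016). Weight decay changes this picture. Ziyin et al. (2022) showed that it creates bad local minima. They found the global minimizers for scalar outputs and asked whether an exact solution exists for vector outputs. Such solutions are known for orthogonal inputs (Dang et al., 2023; Chen et al., 2025), where the problem splits into scalar problems.

Real inputs are not orthogonal. We therefore ask how close to the optimum an efficient algorithm can get, as a function of the depth $L$ and of the condition number $\kappa$ of the input covariance.

**Contributions:** We answer this question up to absolute constants, for all $L\ge2$ and $\kappa\ge1$. There are three regimes.

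**1. Nearly whitened data:** For bounded $\kappa$, the best ratio is $1+\Theta((\kappa-1)^2/L)$. The first-order effect of anisotropy can be removed efficiently, and removing its second-order effect is NP-hard.

**2. Ill-conditioned data:** For $2\le\kappa\le e^L$, the best ratio is $\kappa^{\Theta(1/L)}$. Treating the inputs as whitened gives $\kappa^{1/L}$, which is optimal up to the constant in the exponent.

**3. Arbitrary data:** The difficulty saturates once $\log\kappa$ is of order $L$. A ratio arbitrarily close to $e$ is achievable for every data set, depth and choice of widths.

**Related works:** Weight decay on $L$ linear layers is equivalent to a Schatten-$2/L$ penalty on their product (Dai et al., 2021; Wang et al., 2023). Wang et al. (2023) solve the minimum-norm interpolation problem in closed form for general inputs. At positive weight decay, Dang et al. (2023) characterize the global minimizers for one-hot targets and unconstrained features, which corresponds to an identity input matrix. Chen et al. (2025) classify all critical points for general targets and note that their analysis is limited to orthogonal inputs. Kamber & Parhi (2026) study uniqueness and sharpness in that model.

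Training linear networks is $\exists\mathbb R$-hard when the connection graph is part of the input (Abrahamsen et al., 2021). Least squares with a coordinatewise $\ell_p$ penalty, $p<1$, is NP-hard (Chen et al., 2014). Neither result covers fully connected networks, whose penalty is rotation invariant. Lai et al. (2024) prove that general quadratic optimization over a Grassmannian is NP-hard. We need a constant gap for one special quadratic with bounded coefficients. None of these works addresses approximability in terms of depth or conditioning.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Also, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. Projections are always orthogonal. Scalar functions act on symmetric matrices through their eigenvalues, and $A_+$ is the positive part of $A$.

## 2. Problem Setup

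Given nonzero inputs $X\in\mathbb R^{d_0\times N}$, targets $Y\in\mathbb R^{K\times N}$ and $\lambda>0$, we consider

$$\mathrm{OPT}=\min_{W_1,\dots,W_L}f,\qquad f=\|W_L\cdots W_1X-Y\|_F^2+\lambda\sum_{l=1}^L\|W_l\|_F^2,\tag{1}$$

where $L\ge2$, $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and $d_L=K$. Layer-dependent penalties reduce to (1) by rescaling the layers. Let $\operatorname{cond}(X)$ be the ratio of the largest to the smallest nonzero eigenvalue of $XX^\top$, and put

$$q=\frac1{L-1},\qquad R=\min(K,d_1,\dots,d_{L-1}).$$

**Definition 2.1 (Approximation threshold).** Consider instances of depth $L$ with rational data, widths given in unary, and $\operatorname{cond}(X)\le\kappa$. Then $\rho^*(L,\kappa)$ is the infimum of all $\rho$ for which a polynomial-time algorithm always returns weights with $f\le\rho\cdot\mathrm{OPT}$.

### 2.1. Formulation over a Single Matrix

Fix any normalization $\bar\sigma>0$. Write $X^\top X=\bar\sigma\sum_a\sigma_av_av_a^\top$ with orthonormal $v_a$ and $\sigma_a>0$. Set

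$$\bar c=\lambda(L-1)(\lambda/\bar\sigma)^q,\qquad y_a=\bar c^{-1/2}Yv_a,\qquad f_\perp=\|Y\|_F^2-\sum_a\|Yv_a\|^2\ge0.$$

Call a $K\times K$ matrix $D$ *feasible* if $D\succeq0$ and $\operatorname{rank}D\le R$, and define

$$F(D)=\underbrace{\operatorname{tr}D^q}_{\operatorname{pen}(D)}+\underbrace{\sum_ay_a^\top(I+\sigma_aD)^{-1}y_a}_{\operatorname{fit}(D)}.\tag{2}$$

**Lemma 2.2.** *We have $\mathrm{OPT}=f_\perp+\bar c\min F$, where the minimum is over feasible $D$. Every feasible $D$ gives explicit weights with $f=f_\perp+\bar cF(D)$.*

For whitened inputs, (2) splits into scalar problems $\min_{t\ge0}\,t^q+s/(1+t)$, one for each eigenvalue $s$ of $\sum_ay_ay_a^\top$. When $L\ge3$, there is a critical value of $s$ at which both $t=0$ and $t=L-2$ are optimal (Dang et al., 2023, Appendix D.2.1). Any subspace of the critical eigenspace may then be learned. Our results quantify the difficulty of choosing this subspace once the inputs are anisotropic.

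## 3. Approximation Algorithms for Arbitrary Depths and Widths

**Theorem 3.1.** *Let $\kappa=\operatorname{cond}(X)$ and $\gamma>0$. In time polynomial in the input size and $1/\gamma$, one can find weights with $f\le(\rho+\gamma)\,\mathrm{OPT}$ for each of the following values of $\rho$:*

*(a) $\rho=1+23(\kappa-1)^2/(L-1)$, provided that $\kappa\le9/8$;*

*(b) $\rho=\kappa^{1/L}$;*

*(c) $\rho=e$.*

The proof is in Appendix B. For (a), we reweight the targets and solve a whitened problem. The weights make the first-order error equal at the two competing minimizers of the scalar problem, so a wrong choice of subspace costs nothing at first order. A growth inequality that is uniform in the depth (Lemma A.1) controls what remains. No eigenvalue gap is needed.

For (c), we discretize the spectrum of $D$, choose a subspace for each level separately, and then make these subspaces nested. The randomly shifted geometric grid is taken from online bidding (Chrobak et al., 2008).

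## 4. Matching Hardness Results

### 4.1. A Quadratic Problem over Projections

For symmetric $n\times n$ matrices $A,B$ and a projection $P$, let

$$\Phi(P)=\operatorname{tr}(AP)+\|PBP\|_F^2.$$

Objectives of this form also occur in quantum embedding (Ayral et al., 2026).

**Theorem 4.1.** *There are absolute constants $\Lambda,\delta>0$ for which the following problem is NP-hard. Given an even $n$, a rational $v$, and rational symmetric $A,B$ with $B\succeq0$ and $\|A\|,\|B\|\le\Lambda$, distinguish between:*

- ***Yes:*** *$\Phi(P)\ge v$ for some projection $P$ of rank $n/2$.*
- ***No:*** *$\Phi(P)\le v-\delta n$ for every projection $P$.*

The reduction, given in Appendix C, is from Max-Cut. The main difficulty is that a bounded $B$ has only boundedly many well-separated eigenvalues, so it cannot force $P$ to be nearly diagonal. We arrange the graph so that the surviving off-diagonal entries of $P$ interact only along forests, where they contribute little.

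### 4.2. Nearly Whitened Data

**Theorem 4.2.** *There is an absolute constant $c_1>0$ with the following property. Fix $L\ge2$ and a rational $x$ with $\varepsilon:=x^2-1\in(0,1]$. Then approximating (1) within $1+c_1\varepsilon^2/L$ is NP-hard. This holds with $\lambda=1$, $X=\operatorname{diag}(I_K,xI_K)$, and hidden widths $K$ if $L\ge3$ or $K/2$ if $L=2$.*

We place all target directions near the critical value and make $\Phi$ appear at second order (Appendix D). The construction is in the spirit of the perturbation gadgets of Kempe et al. (2006).

### 4.3. Ill-Conditioned Data

The gap in Theorem 4.2 is at most of order $1/L$. Gaining the factor $\log\kappa$ takes a different construction.

**Theorem 4.3.** *There are absolute constants $c_2>0$, $\tau_0\in(0,1/8]$ and $\kappa_0\ge4$ with the following property. Fix $L$ and $\kappa=4^j$ with $\kappa_0\le\kappa\le e^{\tau_0(L-1)}$. Then approximating (1) within $1+c_2(\log\kappa)/L$ is NP-hard. This holds with $\lambda=1$, $X=\operatorname{diag}(I_K,2^{-j}I_K)$, and hidden widths $K$.*

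Here a learned direction pays a nearly fixed surcharge $q\log\kappa$ once it depends appreciably on the weak inputs. Appendix E encodes $\Phi$ in the choice of the directions that avoid the surcharge.

### 4.4. The Approximation Threshold

**Theorem 4.4.** *Let $\Delta(L,\kappa)=\min\{(\log^2\kappa)/L,\ (\log\kappa)/L,\ 1\}$. There is an absolute constant $c>0$ such that, unless $\mathsf P=\mathsf{NP}$, for all $L\ge2$ and $\kappa\ge1$,*

$$1+c\,\Delta(L,\kappa)\le\rho^*(L,\kappa)\le1+60\,\Delta(L,\kappa).$$

The proof is in Appendix F. We note three consequences, assuming $\mathsf P\ne\mathsf{NP}$.

- **Exact solutions:** For no $\kappa>1$ is there an efficiently computable exact solution covering all inputs with $\operatorname{cond}(X)\le\kappa$. In this computational sense, the question of Ziyin et al. (2022) has a negative answer.
- **Depth against conditioning:** Along a sequence of pairs $(L,\kappa)$, the threshold tends to $1$ if and only if $(\log\kappa)/L\to0$.
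- **Width:** For $L\ge3$, widening the hard instances leaves their optimum unchanged, so overparameterization does not remove the hardness.

**Remark 4.5.** The bottleneck in the case $L=2$ is necessary. If $d_1\ge K$, then (2) is a convex problem.

## 5. Concluding Remarks

We have determined the order of the best polynomial-time approximation error for linear networks with weight decay, jointly in depth and condition number. The leading constants remain open. Our hardness constant is very small, and we do not know whether the bound $e$ can be lowered. The hard instances are worst-case constructions, so the complexity of training on random data is a separate question.

---

# Appendix

Appendix A contains the supporting lemmas and Appendix B the algorithms. Appendices C, D and E prove the hardness results, and Appendix F combines the bounds.

## A. Supporting Lemmas

### A.1. Proof of Lemma 2.2

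We eliminate the first layer and use the balancedness of the others, as Dang et al. (2023, Lemma D.2) do for identity inputs.

Let $V=W_L\cdots W_2$ and $D=\bar\sigma VV^\top/\lambda$, which is feasible. The vectors $Xv_a$ are orthogonal, with squared norms $\bar\sigma\sigma_a$. Minimizing over $W_1$ therefore leaves the constant $f_\perp$ and one ridge regression for each $a$:

$$\min_z\ \|\sqrt{\bar\sigma\sigma_a}\,Vz-Yv_a\|^2+\lambda\|z\|^2=\bar c\,y_a^\top(I+\sigma_aD)^{-1}y_a.$$

A global minimizer of (1) exists by coercivity. At such a point,

$$0=W_{l+1}^\top\nabla_{W_{l+1}}f-(\nabla_{W_l}f)W_l^\top=2\lambda(W_{l+1}^\top W_{l+1}-W_lW_l^\top).$$

Hence all layers have the same Frobenius norm and $VV^\top=(W_LW_L^\top)^{L-1}$. It follows that $\lambda\sum_{l\ge2}\|W_l\|_F^2=\bar c\operatorname{tr}D^q$, so $\mathrm{OPT}=f_\perp+\bar cF(D)$.

Conversely, let $D=UD_0U^\top$ be a compact eigendecomposition of a feasible matrix, and put $C=(\lambda D_0/\bar\sigma)^{q/2}$. Take $W_L=UC$ and $W_l=C$ for $2\le l<L$, padded with zeros, and obtain $W_1$ from the ridge regressions. These weights have $f=f_\perp+\bar cF(D)$. ∎

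### A.2. Growth of the Scalar Objective

We often use the variables $r=1/(1+t)\in(0,1]$ and $Z=(I+D)^{-1}$. The penalty $t^q$ becomes $h(r)=((1-r)/r)^q$, and

$$w(r):=-h'(r)=q(1-r)^{q-1}r^{-q-1},\qquad h''(r)=q(1-r)^{q-2}r^{-q-2}(1+q-2r).$$

Thus $w$ decreases from $+\infty$ on $(0,q]$, and

$$r(1-r)w(r)=q\,h(r).\tag{3}$$

Define $\mathcal B(r,\rho)=h(r)-h(\rho)+w(\rho)(r-\rho)$. By (3), $\mathcal B(1,q)=0$.

**Lemma A.1.** *For $0<\rho\le q$ and $0<r\le1$,*

$$\mathcal B(r,\rho)\ge\frac{w(\rho)}4\cdot\frac{(r-\rho)^2(1+q-r-\rho)}{r+\rho}.$$

*Proof.* If $q=1$, then $\mathcal B(r,\rho)=w(\rho)(r-\rho)^2/r$ and the claim follows. Otherwise $q\le1/2$. Put $x=\frac{\rho(1-r)}{r(1-\rho)}$ and $m=q+(1-q)x$. By (3),

$$\frac{\mathcal B(r,\rho)}{w(\rho)}=\rho(1-\rho)\frac{x^q-1}q+r-\rho.$$

AM-GM gives the refined Young inequality of Kittaneh & Manasrah (2010):

$$m-q(\sqrt x-1)^2=(1-2q)x+2q\sqrt x\ge x^{1-q}.$$

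Multiplying by $x^q/m$ shows first that $x^q\ge x/m$, and then that $x^q\ge x/m+qx(\sqrt x-1)^2/m^2$. Since $(\sqrt x+1)^2\le2(x+1)$, we obtain

$$\frac{x^q-1}q\ge\frac{x-1}m+\frac{x}{2(x+1)}\Big(\frac{x-1}m\Big)^2.$$

Let $z=r(q-\rho)+(1-q)\rho$. Then

$$\frac{x-1}m=\frac{\rho-r}z,\qquad z-\rho(1-\rho)=(q-\rho)(r-\rho),\qquad \frac x{x+1}\ge\frac{\rho(1-r)}{r+\rho}.$$

Together with $1-\rho\ge1/2$, these relations give

$$\frac{\mathcal B(r,\rho)}{w(\rho)}\ge\frac{(r-\rho)^2}{r+\rho}\Big[\frac{(q-\rho)(r+\rho)}z+\frac{\rho^2(1-r)}{4z^2}\Big].$$

Put $\omega=r(q-\rho)/z\in[0,1]$. Since $z\le r+\rho$, the first term in brackets is at least $\max(q-\rho,\omega)$. Since $\rho/z\ge1-\omega$, the second is at least $(1-\omega)^2(1-r)/4$. Their sum is at least

$$\frac{q-\rho}2+(1-r)\Big(\frac\omega2+\frac{(1-\omega)^2}4\Big)\ge\frac{1+q-r-\rho}4.\qquad∎$$

## B. Proof of Theorem 3.1

By Lemma 2.2, it suffices to approximate $\min F$. Choose $\bar\sigma$ so that $1\le\sigma_a\le\kappa$. We first use exact arithmetic and treat rounding in Section B.4.

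### B.1. Part (a)

Write $\sigma_a=1+\varepsilon_a$ and $\varepsilon=\kappa-1\le1/8$. Let

$$T=\sum_a\varepsilon_ay_ay_a^\top,\qquad S(r)=\sum_ay_ay_a^\top+rT.$$

Denote the $j$-th largest eigenvalue of $S(r)$ by $s_j(r)$, with $s_{K+1}=0$.

**The algorithm.** If $s_{R+1}(q)\le w(q)$, set $r_0=q$. Otherwise, find $r_0\in(0,q)$ with $s_{R+1}(r_0)=w(r_0)$ by bisection. Such a point exists because $s_{R+1}$ is continuous and nondecreasing, while $w$ decreases from $+\infty$.

Put $s_0=w(r_0)$, and let $S=S(r_0)=\sum_js_je_je_j^\top$ be the ordered eigendecomposition. Call $j$ *active* if $j\le R$ and $s_j\ge s_0$. For active $j$, let $\rho_j\in(0,r_0]$ solve $w(\rho_j)=s_j$. For inactive $j$, which satisfy $s_j\le s_0$, let $\rho_j=1$. Output the feasible matrix $\hat D=\hat Z^{-1}-I$, where $\hat Z=\sum_j\rho_je_je_j^\top$.

**Step 1: expansion.** Let $\psi(r)=r(1+r_0-r)$, so that $\psi(r_0)=\psi(1)=r_0$. We have

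$$\frac1{1+\sigma_at}=(1+\varepsilon_ar_0)r-\varepsilon_a\psi(r)+\frac{\varepsilon_a^2r(1-r)^2}{1+\varepsilon_a(1-r)},$$

and the last term lies in $[0,\varepsilon^2\psi(r)]$. Define $F_0(Z)=\operatorname{tr}h(Z)+\operatorname{tr}(SZ)$ and $G=\psi(Z)^{1/2}S^{1/2}$. Since $0\preceq T\preceq\varepsilon S$, we can write $T=S^{1/2}\Gamma S^{1/2}$ with $0\preceq\Gamma\preceq\varepsilon I$. Therefore

$$0\le F(D)-F_0(Z)+\operatorname{tr}(\Gamma G^\top G)\le\varepsilon^2\|G\|_F^2.\tag{4}$$

**Step 2: growth of $F_0$.** Let $\hat G$ be the matrix $G$ at $\hat Z$. We claim that every feasible $D$ satisfies

$$F_0(Z)-F_0(\hat Z)\ge\tfrac14\|G-\hat G\|_F^2.\tag{5}$$

For $\rho\le r_0$, we have $\psi(r)-\psi(\rho)=(r-\rho)(1+r_0-r-\rho)$ and $\psi(r)+\psi(\rho)\ge(r+\rho)(1+r_0-r-\rho)$. Lemma A.1 thus gives

$$\mathcal B(r,\rho)\ge\tfrac14w(\rho)\big(\sqrt{\psi(r)}-\sqrt{\psi(\rho)}\big)^2.\tag{6}$$

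Let $\mu=\mathcal B(1,r_0)\ge0$, $g_j(r)=h(r)+\mu\mathbf 1_{r<1}+s_jr$ and $\delta_j(r)=g_j(r)-g_j(\rho_j)$. There are four cases:

- If $j$ is active and $r<1$, then $\delta_j(r)=\mathcal B(r,\rho_j)$.
- If $j$ is active and $r=1$, then $\delta_j(r)=\mathcal B(r_0,\rho_j)+(s_j-s_0)(1-r_0)$.
- If $j$ is inactive and $r<1$, then $\delta_j(r)=\mathcal B(r,r_0)+(s_0-s_j)(1-r)$.
- If $j$ is inactive and $r=1$, then $\delta_j(r)=0$.

In each case, (6) and $\psi(1)=\psi(r_0)$ imply $\delta_j(r)\ge\frac14s_j(\sqrt{\psi(r)}-\sqrt{\psi(\rho_j)})^2$.

Write $Z=\sum_ir_iu_iu_i^\top$. Evaluate this inequality at $r_i$, multiply by $\langle u_i,e_j\rangle^2$, and sum over $i,j$. The result is

$$F_0(Z)-F_0(\hat Z)+\mu(\operatorname{rank}D-\operatorname{rank}\hat D)\ge\tfrac14\|G-\hat G\|_F^2.$$

If $r_0=q$, then $\mu=0$. Otherwise $\operatorname{rank}\hat D=R\ge\operatorname{rank}D$. This proves (5).

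**Step 3: conclusion.** Let $x=\|G-\hat G\|_F$. By (4), (5) and $\varepsilon\le1/8$,

$$F(\hat D)-F(D)\le-\tfrac14x^2+2\varepsilon\|\hat G\|_Fx+\varepsilon x^2+\varepsilon^2\|\hat G\|_F^2\le9\varepsilon^2\|\hat G\|_F^2.$$

For active $j$, (3) and $\rho_j\le q$ give $s_j\psi(\rho_j)\le2s_j\rho_j\le2q(h(\rho_j)+s_j\rho_j)$. For inactive $j$, we have $s_j\psi(1)\le qs_j$. Hence

$$\|\hat G\|_F^2\le2qF_0(\hat Z)\le2qF_0(Z)\le2q(1+\varepsilon)^2F(D),$$

where the last step uses $(1+\varepsilon_ar_0)r\le(1+\varepsilon)^2/(1+\sigma_at)$. Since $18(9/8)^2<23$, part (a) follows.

### B.2. Part (b)

Let $F_1\ge F$ be obtained by replacing every $\sigma_a$ by $1$. Part (a) with $\varepsilon=0$ gives an exact minimizer $\hat D$ of $F_1$.

Put $\theta=\kappa^{1-1/L}$, so that $\theta^q=\kappa/\theta=\kappa^{1/L}$. Since $1/(1+\theta t)\le(\kappa/\theta)/(1+\sigma_at)$, every feasible $D$ satisfies

$$F(\hat D)\le F_1(\hat D)\le F_1(\theta D)\le\kappa^{1/L}F(D).$$

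### B.3. Part (c)

**Without the rank constraint.** Fix $\zeta>0$, an integer $J\ge0$ with $\zeta e^J\ge F(0)$, and an offset $\xi\in[0,1)$. For $0\le k\le J$, let $p_k=\zeta e^{k+\xi}$ and $t_k=p_k^{1/q}$, and put $t_{-1}=0$. Define

$$\Sigma(t)=\sum_a\frac{y_ay_a^\top}{1+\sigma_at},\qquad\Sigma_k=\Sigma(t_{k-1})-\Sigma(t_k)\succeq0.$$

Let $Q_k$ project onto the eigenvectors of $\Sigma_k$ with eigenvalue above $p_k$. It minimizes $\operatorname{tr}(Q(p_kI-\Sigma_k))$ over projections $Q$. Let $P_k$ project onto the sum of the ranges of $Q_k,\dots,Q_J$, and output $\hat D=\sum_k(t_k-t_{k-1})P_k$.

The $P_k$ are nested, $P_k\succeq Q_k$, and $\operatorname{tr}P_k\le\sum_{j\ge k}\operatorname{tr}Q_j$. Hence $\operatorname{pen}(\hat D)\le\sum_kp_k\operatorname{tr}Q_k$ and $\operatorname{fit}(\hat D)=\operatorname{tr}\Sigma(0)-\sum_k\operatorname{tr}(P_k\Sigma_k)$. It follows that

$$F(\hat D)\le\operatorname{tr}\Sigma(0)+\sum_k\operatorname{tr}\big(Q_k(p_kI-\Sigma_k)\big).$$

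Take any $D\succeq0$ with $\operatorname{pen}(D)\le\zeta e^J$. The right side can only increase if we replace $Q_k$ by the spectral projection $Q_k'$ of $D$ for eigenvalues above $t_{k-1}$.

The quantity $\operatorname{tr}\Sigma(0)-\sum_k\operatorname{tr}(Q_k'\Sigma_k)$ is the fit of $D$ after its positive eigenvalues are rounded up to the grid. It is therefore at most $\operatorname{fit}(D)$.

An eigenvalue $t$ with $t^q<\zeta$ contributes at most $e\zeta$ to $\sum_kp_k\operatorname{tr}Q_k'$. Any other eigenvalue contributes at most $ep/(e-1)$, where $p$ is the least level with $p\ge t^q$. For uniform $\xi$, $\log(p/t^q)$ is uniform on $[0,1)$, so $\mathbb Ep=(e-1)t^q$.

Restricting $\xi$ to multiples of $1/m$ loses at most a factor $e^{1/m}$ in this mean. The best of these $m$ offsets thus gives

$$F(\hat D)\le e^{1+1/m}\operatorname{pen}(D)+\operatorname{fit}(D)+eK\zeta.\tag{7}$$

**With the rank constraint.** Let $\Pi$ project onto $R$ leading eigenvectors of $\Sigma(0)$. Run the algorithm inside the range of $\Pi$, on the vectors $\Pi y_a$ and with the same grid. Its output is feasible.

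Let $D^*$ be optimal. Eigenvalue interlacing gives $\operatorname{pen}(\Pi D^*\Pi)\le\operatorname{pen}(D^*)\le F(0)$. Restricting $z$ to the range of $\Pi$ in $y^\top M^{-1}y=\max_z(2z^\top y-z^\top Mz)$ gives

$$(\Pi y_a)^\top(I+\sigma_a\Pi D^*\Pi)^{-1}\Pi y_a\le y_a^\top(I+\sigma_aD^*)^{-1}y_a.$$

The discarded directions cost $\operatorname{tr}((I-\Pi)\Sigma(0))$. This is at most $\operatorname{fit}(D^*)$, because $\ker D^*$ has dimension at least $K-R$. Applying (7) with $D=\Pi D^*\Pi$ yields

$$F(\hat D)\le e^{1+1/m}\operatorname{pen}(D^*)+2\operatorname{fit}(D^*)+eK\zeta\le e^{1+1/m}F(D^*)+eK\zeta.$$

### B.4. Finite Precision

The case $Y=0$ is trivial. Otherwise $\mathrm{OPT}\ge2^{-\mathrm{poly}}$ in the input size, since a small objective forces small weights and hence a residual close to $Y$. Additive errors of size $\gamma2^{-\mathrm{poly}}$ are therefore harmless. We take $\zeta$ this small and $m=O(1/\gamma)$.

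Eigendecompositions with backward error $2^{-b}$ take time polynomial in $b$ and the input size (Pan & Chen, 1999). Small relative errors in the $\sigma_a$ and small absolute errors in the $y_a$ change $F$ by a small amount, uniformly in $D$.

In (a) and (b), it suffices to return a feasible near-minimizer of $F_0$. By (5), its matrix $G$ is close to $\hat G$, so (4) gives the same bound up to a small error. In (c), we use rational projections $Q_k$ that nearly minimize their linear objectives, and we add their ranges exactly by Gaussian elimination. Finally, we round the weights of Lemma 2.2. ∎

## C. Proof of Theorem 4.1

We use two published results. Write $\operatorname{mc}(\mathcal G)$ for the size of a maximum cut.

**Fact 1** (Berman & Karpinski, 1999; Alimonti & Kann, 2000). There is a rational $\delta_0>0$ such that, given an integer $k$ and a simple graph $\mathcal G$ on $n_0$ vertices with maximum degree at most $3$, it is NP-hard to distinguish $\operatorname{mc}(\mathcal G)\ge k$ from $\operatorname{mc}(\mathcal G)\le k-\delta_0n_0$.

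By taking two disjoint copies, we may assume that some maximum cut is a bisection.

**Fact 2** (Lubotzky et al., 1988). Fix a prime $p\equiv1\pmod4$ and let $d=p+1$. For every sufficiently large prime $p'\equiv1\pmod4$, one can construct in time polynomial in $p'$ a $d$-regular bipartite graph $\mathcal H$ with $m=p'(p'^2-1)/2$ vertices on each side and girth at least $2\log_pp'$. Its biadjacency matrix satisfies $\|A_{\mathcal H}-\frac dm\mathbf 1\mathbf 1^\top\|\le2\sqrt d$. (When their graph is not bipartite, take its bipartite double cover.)

### C.1. The Graph and Its Coloring

The constant $d$ will be fixed at the end. Choose $p'\in[n_0,2n_0]$, which is possible for large $n_0$ by the prime number theorem in arithmetic progressions.

Replace each vertex of $\mathcal G=(V,E)$ by a cloud of $m$ vertices. Replace each edge $e$ by a copy $\mathcal H_e$ of $\mathcal H$ between the two clouds. The resulting graph $\mathcal G'$ has $n=n_0m$ vertices and maximum degree at most $3d$. Put $\ell=\lceil2\log_pp'\rceil$. Then $\mathcal H$ has girth at least $\ell$, and $n\le d^{2\ell}$.

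**Lemma C.1.** *In polynomial time one can color the vertices of $\mathcal G'$ by positive integers $\chi(i)=O_d(1)$ so that:*

*(i) distinct vertices at distance at most two have different colors;*

*(ii) there are no two walks $(i_1,\dots,i_\ell)$ and $(i_1',\dots,i_\ell')$ such that the $i_s$ are distinct and, for all $s$, $i_s\ne i_s'$ and $\chi(i_s)=\chi(i_s')$.*

*Proof.* Both properties survive refinement, so we may take the product of one coloring for each. A greedy coloring gives (i).

For (ii), there are at most $(n(3d)^\ell)^2\le(3d^3)^{2\ell}$ pairs of walks, which is polynomial in $n_0$. Color independently and uniformly with $Q=(3d^3)^4+1$ colors. Fix a pair with distinct $i_s$ and with $i_s\ne i_s'$ for all $s$. The graph with edges $\{i_s,i_s'\}$ has at least $\ell$ vertices, and each component has at least two. All its components are monochromatic with probability at most $Q^{-\ell/2}$.

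The expected number of violations is thus below one. Conditional probabilities under a partial coloring can be read off from the components, so the method of conditional expectations finds a valid coloring. ∎

Define the *pair graph* on the ordered pairs $(i,i')$ with $i\ne i'$ and $\chi(i)=\chi(i')$. Join $(i,i')$ to $(j,j')$ when both $ij$ and $i'j'$ are edges of $\mathcal G'$.

**Lemma C.2.** *The adjacency matrix of the pair graph has norm at most $6\sqrt d$.*

*Proof.* By (i), distinct neighbors of a pair have distinct first coordinates. For $e\in E$, consider the subgraph formed by the edges whose first coordinates form an edge of $\mathcal H_e$. Its maximum degree is at most $d$.

Suppose it contains a cycle. Going around the cycle repeatedly, the first coordinates form a non-backtracking walk in $\mathcal H_e$. By the girth bound, any $\ell$ consecutive vertices of this walk are distinct, which contradicts (ii).

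The subgraph is therefore a forest, and its adjacency matrix has norm at most $2\sqrt d$. Each pair is non-isolated in at most three of these forests. Summing their quadratic forms proves the claim. ∎

### C.2. The Reduction

Let $J$ be a skew-symmetric matrix with entries $\pm1$ on the edges of $\mathcal G'$ and $0$ elsewhere. Then $\|J\|\le3d$ and $\|J\|_F^2=2dm|E|\le3dn$. For a small rational $\eta>0$, set

$$B=\operatorname{diag}(\chi(i))_i,\qquad A=\eta[J,B]-B^2.$$

Both matrices are symmetric with norm $O_d(1)$, and $B\succeq0$. For a projection $P$, let $C=[P,B]$, so that $C_{ij}=P_{ij}(\chi(j)-\chi(i))$. Since $\frac12\|C\|_F^2=\operatorname{tr}(PB^2)-\|PBP\|_F^2$,

$$\Phi(P)=\eta\langle J,C\rangle-\tfrac12\|C\|_F^2.\tag{8}$$

**Completeness.** Lift a maximum cut that is a bisection to a vector $z\in\{0,1\}^n$. Let $J'$ be the restriction of $J$ to the cut edges, so that $\|J'\|_F^2=2dm\operatorname{mc}(\mathcal G)$. Define a skew-symmetric matrix $\Omega$, supported on the edges, by

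$$\Omega_{ij}=J_{ij}\frac{z_j-z_i}{\chi(j)-\chi(i)}.$$

The projection $P=e^{\eta\Omega}\operatorname{diag}(z)e^{-\eta\Omega}$ has rank $n/2$. Since $[[\Omega,\operatorname{diag}(z)],B]=J'$, it satisfies $\|C-\eta J'\|=O_d(\eta^2)$. By (8),

$$\Phi(P)\ge\eta^2\big(dm\operatorname{mc}(\mathcal G)-O_d(\eta)n\big).\tag{9}$$

**Soundness.** We show that every projection satisfies

$$\Phi(P)\le\eta^2\big(dm\operatorname{mc}(\mathcal G)+3\sqrt d\,n+O_d(\eta)n\big).\tag{10}$$

We may assume $\Phi(P)\ge0$, in which case $\|C\|_F\le2\eta\|J\|_F$. The orthogonal matrix $U=2P-I$ satisfies $UCU=-C$, so $\langle J,C\rangle=\frac12\langle J-UJU,C\rangle$. Completing the square in (8) gives

$$\Phi(P)\le\frac{\eta^2}8\|J-UJU\|_F^2=\frac{\eta^2}4\big(\|J\|_F^2-\langle J,UJU\rangle\big).\tag{11}$$

Obtain $\bar U$ from $U$ by setting the entries between different colors to zero. Colors are integers, so $\|U-\bar U\|_F\le2\|C\|_F=O_d(\eta\sqrt n)$. Also $\|\bar U\|_F\le\|U\|_F=\sqrt n$. Hence

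$$\langle J,UJU\rangle=\sum_{i,j,i',j'}J_{ij}J_{i'j'}\bar U_{ii'}\bar U_{jj'}+O_d(\eta)n.$$

In a nonzero term, property (i) shows that $i=i'$ if and only if $j=j'$. By Lemma C.2, the terms with $i\ne i'$ have total absolute value at most $6\sqrt d\,n$.

The remaining terms sum to $2\sum_{\{a,b\}\in E}z_a^\top A_{\mathcal H}z_b$, where $z_a\in[-1,1]^m$ is the diagonal of $U$ on cloud $a$. Let $\bar z_a$ be the mean of its entries. Fact 2 gives

$$z_a^\top A_{\mathcal H}z_b\ge dm\,\bar z_a\bar z_b-2\sqrt d\,m.$$

A multilinear function on a cube is minimized at a vertex, so $\sum_E\bar z_a\bar z_b\ge|E|-2\operatorname{mc}(\mathcal G)$. Using $m|E|\le3n/2$, we obtain

$$\langle J,UJU\rangle\ge2dm|E|-4dm\operatorname{mc}(\mathcal G)-12\sqrt d\,n-O_d(\eta)n.$$

Substituting this into (11) proves (10).

Finally, fix $d$ with $3\sqrt d\le d\delta_0/4$. Then fix $\eta$ so that the terms $O_d(\eta)$ in (9) and (10) are at most $d\delta_0/4$. The theorem follows with $\delta=\eta^2d\delta_0/4$ and $v=\eta^2dmk-\delta n$. ∎

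## D. Proof of Theorem 4.2

From here on, $(A,B,v)$ is an instance of Theorem 4.1, and all constants in $O(\cdot)$ are absolute.

### D.1. From an Additive Gap to a Ratio

Both remaining reductions use $\lambda=\bar\sigma=1$ and

$$X=\operatorname{diag}(I_K,xI_K),\qquad Y=\sqrt{L-1}\,\big[S_1^{1/2}\ \ S_2^{1/2}\big],$$

where $S_1,S_2\succeq0$ and $\operatorname{tr}(S_1+S_2)\le5n$. Then $\mathrm{OPT}=(L-1)\min F$. For an eigendecomposition $D=\sum_it_iu_iu_i^\top$,

$$F(D)=\sum_i\Big(t_i^q+\frac{u_i^\top S_1u_i}{1+t_i}+\frac{u_i^\top S_2u_i}{1+x^2t_i}\Big).\tag{12}$$

**Lemma D.1.** *Suppose $S_1$, $S_2$ and a number $\bar F$ can be computed from $(A,B,v)$ to inverse-polynomial accuracy in polynomial time. Suppose also that $\min F\le\bar F$ in the Yes case and $\min F\ge\bar F+gn$ in the No case, for a fixed $g>0$. Then approximating (1) within $1+g/10$ is NP-hard.*

*Proof.* Since $\min F\le F(0)\le5n$, such an approximation determines $\min F$ to within $gn/2$. The function $\sqrt{\mathrm{OPT}}$ is $1$-Lipschitz in $Y$ for the Frobenius norm. We can therefore round $Y$ and $\bar F$ to rationals with a further error below $gn/10$, and still separate the two cases. ∎

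### D.2. The Instance

Let $K=n$, $r_0=\min(q,1/2)$, $s_0=w(r_0)$, $\mu=\mathcal B(1,r_0)$ and $\nu=r_0h''(r_0)$.

- For $L\ge3$, we have $\mu=0$ and $\nu=s_0=q^{-q}(1-q)^{q-1}\in[1,2]$.
- For $L=2$, we have $\mu=1$, $s_0=4$ and $\nu=8$.

Put $a=1+\varepsilon(1-r_0)$ and $k=\sqrt{2\nu}\,a/(1-r_0)=O(1)$. Let $\theta=\theta_0\varepsilon$ for a small absolute constant $\theta_0$, and define

$$S_1=s_0I-\frac{\theta k}\varepsilon B+\frac{\theta^2r_0}{1-r_0}A,\qquad S_2=\frac{\theta ka}{\varepsilon(1+\varepsilon)}B.$$

For small $\theta_0$, both matrices are positive semidefinite and $\operatorname{tr}(S_1+S_2)\le5n$.

Let $r_i=1/(1+t_i)$, $\alpha_i=u_i^\top Au_i$ and $\beta_i=u_i^\top Bu_i$. We have $h(r)+\mu-s_0(1-r)=\mathcal B(r,r_0)$ and $1/(1+x^2t)=r/(1+\varepsilon(1-r))$. Substituting into (12) gives

$$F(D)+\mu\operatorname{rank}D=\operatorname{tr}(S_1+S_2)+\sum_{i:\,r_i<1}\varphi(r_i;\alpha_i,\beta_i),\tag{13}$$

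where

$$\varphi(r;\alpha,\beta)=\mathcal B(r,r_0)-(1-r)\Big(\frac{\theta\beta k(r-r_0)}{1+\varepsilon(1-r)}+\frac{\theta^2r_0\alpha}{1-r_0}\Big).$$

**Lemma D.2.** *Let $|\alpha|,|\beta|\le\Lambda$ and let $\theta_0$ be small enough. Every $r\in(0,1)$ satisfies*

$$\varphi(r;\alpha,\beta)\ge-r_0\theta^2(\alpha+\beta^2)_+-O(r_0\theta^3).$$

*Moreover, some $r\in(0,1)$ satisfies $\varphi(r;\alpha,\beta)\le-r_0\theta^2(\alpha+\beta^2)+O(r_0\theta^3)$.*

*Proof.* Write $r=r_0(1+y)$. Lemma A.1 and $s_0\ge1$ give

$$\frac{\varphi}{r_0(1-r)}\ge\frac{y^2}{4(2+y)}-O(\theta|y|+\theta^2).$$

For small $\theta$, it follows that $\varphi\ge0$ unless $|y|=O(\theta)$.

On the interval $[r_0/2,3r_0/2]\subset(0,3/4]$, we have $|h'''(r)|=O(qr^{-q-3})=O(r_0^{-2})$, because $q\le2r_0$ and $r^{-q}\le(4/q)^q=O(1)$. For $|y|=O(\theta)$, Taylor's theorem therefore gives, uniformly in $L$ and $\varepsilon$,

$$\varphi=r_0\Big(\frac\nu2y^2-\sqrt{2\nu}\,\theta\beta y-\theta^2\alpha+O(\theta^3)\Big).$$

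The quadratic in parentheses has minimum $-\theta^2(\alpha+\beta^2)$, attained at $y=\theta\beta\sqrt{2/\nu}$. ∎

### D.3. The Gap

Let $F_{\rm base}=\operatorname{tr}(S_1+S_2)-\mu n/2$.

In the Yes case, take $P$ of rank $n/2$ with $\Phi(P)\ge v$. On its range, choose the $u_i$ to diagonalize $PBP$, and choose the $r_i$ from Lemma D.2. On its kernel, set $r_i=1$. The matrix $D$ is feasible, and $\sum_{i:r_i<1}(\alpha_i+\beta_i^2)=\Phi(P)$. By (13),

$$\min F\le F_{\rm base}-r_0\theta^2v+O(r_0\theta^3n).$$

In the No case, take any feasible $D$. For both choices of architecture, $\mu\operatorname{rank}D\le\mu n/2$. Let $P$ project onto the $u_i$ with $\alpha_i+\beta_i^2>0$. Then $\sum_i(\alpha_i+\beta_i^2)_+\le\Phi(P)\le v-\delta n$, so

$$F(D)\ge F_{\rm base}-r_0\theta^2(v-\delta n)-O(r_0\theta^3n).$$

For a small absolute $\theta_0$, the gap is at least $r_0\theta_0^2\varepsilon^2\delta n/2$. Since $r_0\ge1/L$, Lemma D.1 completes the proof. ∎

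## E. Proof of Theorem 4.3

Let $K=2n$, $x=\kappa^{-1/2}$, $\tau=q\log\kappa\le\tau_0$ and $s_0=w(q)\in[1,2]$. For a small absolute constant $\theta$, define

$$H=\begin{pmatrix}2\theta B&2I+\theta B\\2I+\theta B&-3I-2\theta B+\theta^2A\end{pmatrix},\qquad M=I+H,\qquad E=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

At $\theta=0$, the eigenvalues of $H$ are $1$ and $-4$, so we may assume $\|M\|\le4$. We use the instance of Section D.1 with

$$S_1=s_0I+\tau M-\tfrac12E,\qquad S_2=\tfrac12E.$$

Since $\tau\le1/8$, these matrices are positive semidefinite and $\operatorname{tr}(S_1+S_2)\le5n$.

For a unit vector $u$, put $a=u^\top Mu$, $b=u^\top Eu$ and $s=s_0+\tau a$. Let

$$\phi(u)=\min_{t\ge0}\Big(t^q+\frac{s-b/2}{1+t}+\frac{b/2}{1+t/\kappa}\Big).\tag{14}$$

There is no rank constraint, so by (12), $\min F$ is the minimum of $\sum_i\phi(u_i)$ over orthonormal bases.

### E.1. The Cost of One Direction

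**Lemma E.1.** *For every $\zeta\in(0,1)$ there are $\kappa_0$ and $\tau_0$ such that, whenever $\kappa\ge\kappa_0$ and $\tau\le\tau_0$,*

$$\min(a,\mathbf 1_{b>\zeta})-\zeta\le\frac{\phi(u)-s_0}\tau\le\min(a,\mathbf 1_{b>0})+\zeta.$$

*Proof.* The inequality $\mathcal B(r,q)\ge0$ says that

$$t^q\ge\frac{s_0t}{1+t},\tag{15}$$

with equality at $t_0=(1-q)/q$.

*Upper bound.* At $t=0$, the objective in (14) equals $s_0+\tau a$. If $b=0$, then at $t=t_0$ it equals $s_0+q\tau a$. For any $b$, at $t=\kappa t_0$ it is at most $s_0+(e^\tau-1)t_0^q+q\tau a$. Since $q\le\tau$ and $t_0^q\to1$ as $q\to0$, the bound follows for small $\tau_0$.

*Lower bound.* By (15), the objective is at least $(s_0t+s)/(1+t)\ge\min(s,s_0)$. This settles the case $b\le\zeta$. Now let $b>\zeta$.

If $t\le\kappa-2$, then $t/(\kappa+t)\le\frac12t/(1+t)$. By (15), the objective is at least

$$s+\Big(s_0-s+\frac b4\Big)\frac t{1+t},$$

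which is at least $s$ when $16\tau\le\zeta$.

If $t>\kappa-2\ge\kappa/2$, put $t'=12t/(\zeta\kappa)\ge1$. Then

$$\frac{b/2}{1+t/\kappa}\ge\frac{\zeta\kappa}{6t}=\frac2{t'}\ge\frac{s_0}{1+t'}.$$

For $\zeta\kappa\ge12$, we also have $t^q=(\zeta\kappa/12)^q\,t'^q\ge t'^q+q\log(\zeta\kappa/12)$. Applying (15) at $t'$ shows that the objective is at least $s_0+\tau-q\log(12/\zeta)$. This is at least $s_0+(1-\zeta)\tau$ once $\log\kappa\ge\zeta^{-1}\log(12/\zeta)$. ∎

### E.2. The Limiting Matrix Problem

For a projection $Q$ on $\mathbb R^{2n}$, let $\mathcal T(Q)$ be the minimum of $\operatorname{tr}(MP_0)+\operatorname{tr}P_1$ over all decompositions $I-Q=P_0+P_1$ into projections. Since $M=I+H$,

$$\mathcal T(Q)=\operatorname{tr}M-\operatorname{tr}(MQ)-\operatorname{tr}\big((I-Q)H(I-Q)\big)_+.\tag{16}$$

In particular, $\mathcal T$ is $O(1)$-Lipschitz for the nuclear norm.

**Lemma E.2.** *Let $M_{22}$ be the lower right block of $M$. For every projection $P$ on $\mathbb R^n$,*

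$$\mathcal T\big(\operatorname{diag}(I-P,0)\big)=\operatorname{tr}M_{22}-\frac{\theta^2}5\Phi(P)+O(\theta^3n).$$

*Proof.* Write the compression of $H$ to the range of $\operatorname{diag}(P,I)$ as $H_0+V$, where $H_0$ is its value at $\theta=0$. Then $\|V\|=O(\theta)$. Let $v_+=(2,1)/\sqrt5$ and $v_-=(1,-2)/\sqrt5$. The matrix $H_0$ has eigenvalue

- $1$ on $v_+\otimes\operatorname{range}P$,
- $-4$ on $v_-\otimes\operatorname{range}P$,
- $-3$ on $(0,1)\otimes\ker P$.

Let $\Pi=v_+v_+^\top\otimes P$. Second-order perturbation theory (Kato, 1966, Chapter II) gives

$$\operatorname{tr}(H_0+V)_+=\operatorname{tr}\Pi+\operatorname{tr}(\Pi V)+\operatorname{tr}\big(\Pi V(I-H_0)^\dagger V\big)+O(n\|V\|^3).$$

The constant is absolute. Indeed, the formula follows from the Neumann expansion of $\frac1{2\pi i}\oint z\operatorname{tr}(z-H_0-V)^{-1}dz$ on the circle $|z-1|=1$, where $\|(z-H_0)^{-1}\|\le1$.

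Direct calculation gives $\operatorname{tr}(\Pi V)=2\theta\operatorname{tr}(BP)+\frac{\theta^2}5\operatorname{tr}(AP)$. For $y\in\operatorname{range}P$,

$$V(v_+\otimes y)=\theta\,(\sqrt5,0)\otimes PBy+O(\theta^2\|y\|)=\theta\,(2v_++v_-)\otimes PBy+O(\theta^2\|y\|).$$

The second-order term is therefore $\frac{\theta^2}5\|PBP\|_F^2+O(\theta^3n)$. Altogether,

$$\operatorname{tr}(H_0+V)_+=\operatorname{tr}\big((I+2\theta B)P\big)+\frac{\theta^2}5\Phi(P)+O(\theta^3n).$$

The upper left block of $M$ is $I+2\theta B$, so (16) gives the claim. ∎

### E.3. The Gap

In the Yes case, take $Q=\operatorname{diag}(I-P,0)$ with $\Phi(P)\ge v$. Choose an orthonormal basis adapted to $Q$ and to an optimal decomposition $P_0+P_1$. Vectors in the range of $Q$ have $b=0$. Lemmas E.1 and E.2 give

$$\frac{\min F-2ns_0}\tau\le\operatorname{tr}M_{22}-\frac{\theta^2}5v+O(\theta^3+\zeta)n.$$

In the No case, take any orthonormal basis $(u_i)$, with associated values $a_i,b_i$. Let $P_0$ project onto the $u_i$ with $a_i\le\mathbf 1_{b_i>\zeta}$. Among the other vectors, let $Q$ project onto those with $b_i\le\zeta$ and $P_1$ onto the rest. Then

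$$\sum_i\min(a_i,\mathbf 1_{b_i>\zeta})=\operatorname{tr}(MP_0)+\operatorname{tr}P_1\ge\mathcal T(Q),\qquad\|EQ\|_F^2=\operatorname{tr}(EQ)\le2\zeta n.$$

Let $\tilde Q=(I-E)Q(I-E)$, and let $Q'$ be its spectral projection for eigenvalues above $1/2$. Then $Q'=\operatorname{diag}(I-P,0)$ for some projection $P$. Moreover, $Q'$ is a nearest projection to $\tilde Q$ in Frobenius norm, so

$$\|Q-Q'\|_F\le2\|Q-\tilde Q\|_F\le4\|EQ\|_F.$$

Hence $\|Q-Q'\|_*\le8\sqrt\zeta\,n$. The Lipschitz property of $\mathcal T$ and the two lemmas now give

$$\frac{\min F-2ns_0}\tau\ge\operatorname{tr}M_{22}-\frac{\theta^2}5(v-\delta n)-O(\theta^3+\sqrt\zeta)n.$$

Fix first $\theta$ and then $\zeta$ as small absolute constants, and take $\kappa_0\ge4$ and $\tau_0\le1/8$ from Lemma E.1. The gap in $\min F$ is at least $\tau\theta^2\delta n/10$. Since $\tau\ge(\log\kappa)/L$, Lemma D.1 completes the proof. ∎

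## F. Proof of Theorem 4.4

Let $\ell=\log\kappa$.

**Upper bound.** Since $\Delta$ is nondecreasing in $\kappa$, we may assume $\operatorname{cond}(X)=\kappa$. We apply Theorem 3.1.

- If $\kappa\le9/8$, then $\kappa-1\le9\ell/8$, and (a) gives $\rho-1\le60\ell^2/L=60\Delta$.
- If $9/8<\kappa\le e^L$, then (b) gives $\rho-1\le2\ell/L\le18\Delta$.
- If $\kappa>e^L$, then $\Delta=1$, and (c) gives $\rho-1\le2\Delta$.

**Lower bound.** The case $\kappa=1$ is trivial. Otherwise, let $\ell'=\min(\ell,\tau_0(L-1))$.

Suppose $\ell'\ge\log(4\kappa_0)$. The largest power of $4$ not exceeding $e^{\ell'}$ is at least $\kappa_0$, and its logarithm is at least $\ell'/2$. Theorem 4.3 gives

$$\rho^*-1\ge\frac{c_2\ell'}{2L}\ge\frac{c_2\tau_0}4\Delta.$$

Suppose instead that $\ell'<\log(4\kappa_0)$. Then $\ell$ or $L$ is bounded by an absolute constant, so $\Delta=O(\min(\ell,1)^2/L)$. Choose a rational $x$ with

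$$\tfrac12\min(\kappa-1,1)\le x^2-1\le\min(\kappa-1,1).$$

Since $\kappa-1\ge\ell$, Theorem 4.2 gives $\rho^*-1\ge c_1\min(\ell,1)^2/(4L)$, which is at least an absolute constant times $\Delta$. ∎
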